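# A Curvature Criterion for the Sparse Representation of Images with Edges

Claude

*Autonomous unpublished manuscript*

The ridgelet coefficients of a flat edge decay faster than any power. For curved edges in $\mathbb R^d$, systems of curvelet type leave an energy of about $m^{-2/(d-1)}$ outside the $m$ largest coefficients. This paper determines when each of these behaviors is the best possible for a prescribed family of edges, if all frames are allowed to compete.

We consider smooth finite-dimensional families of graphs in which the height and the tangent plane of an edge can be varied freely. To such a family we attach an index $\nu\in[0,(d-1)/2]$, computed by linear algebra from the curvatures of mutually tangent edges. Let $1/\kappa$ be the supremum, over all frames, of the decay exponents of the worst-case coefficient tail. We prove that $\nu\le\kappa\le(d-1+\nu)/3$. Hence the curvelet exponent is optimal exactly when the curvatures satisfy a Brascamp–Lieb dimension condition. We also show that every exponent is attainable exactly when tangent edges always have the same curvature. For quadratic edges with Hessians in a prescribed set, $\kappa=\nu$; if the set is a linear space, this is half its noncommutative rank. The lower bound rests on an uncertainty principle for any finite number of Fourier integral operators.

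**Key Words and Phrases.** Edges. Localization. Ridgelets. Curvelets. Frames. Thresholding. Uncertainty principle. Brascamp–Lieb inequalities. Noncommutative rank.

## 1 Introduction

In [4], Candès obtained sparse expansions of curved edges by cutting an image into small squares, replacing the edge in each square by a curve of constant curvature, and applying ridgelets. The aim was to have a fixed transform treat an image as though the edge were absent. We ask for which families of edges that aim can be reached, and for which families any improvement on curvelets is possible. The answers depend on how curvature varies among the edges that share a tangent plane.

### 1.1 Families of edges

Let $d=n+1\ge2$ and write points of $\mathbb R^d$ as $(x,z)$, with $x\in\mathbb R^n$. A *family of edges* $\mathcal G=(\gamma_t)_{t\in\mathcal T}$ is a smooth real function of $(x,t)\in\Omega\times\mathcal T$. Here $\Omega\subset\mathbb R^n$ is open and $\mathcal T$ is a finite-dimensional manifold, possibly disconnected. We call the family *mobile* if, for every $x$,

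$$t\longmapsto(\gamma_t(x),\nabla\gamma_t(x))\in\mathbb R^d\quad\text{is a submersion.}\tag{1.1}$$

Hyperplanes form a mobile family. So do spherical caps, and the translates of a surface with nonvanishing Gaussian curvature.

For any nonempty set $\mathcal A$ of real symmetric $n\times n$ matrices, we also consider the *quadratic family*

$$\mathcal G_{\mathcal A}=\{c+b\cdot x+\tfrac12x\cdot Ax:\ c\in\mathbb R,\ b\in\mathbb R^n,\ A\in\mathcal A\}.$$

For this family, a "compact" set of parameters will mean a bounded one. In both cases the images are

$$f_{w,t}(x,z)=w(x,z)\,1_{\{z<\gamma_t(x)\}},\qquad w\in C_c^\infty(\Omega\times\mathbb R).$$

**Representation.** Let $\Phi$ be a frame of $L_2(\mathbb R^d)$, and let $|a|_{(k)}$ be the $k$th largest of the numbers $|\langle f,\varphi\rangle|$, $\varphi\in\Phi$. As in [4], we measure sparsity by the tail

$$E_m(f,\Phi)=\sum_{k>m}|a|_{(k)}^2.$$

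Up to a constant, this bounds the squared error of thresholding. When $\Phi$ is dual to a Riesz basis, it is equivalent to the squared error of best $m$-term approximation in that basis.

**Definition 1.1** *A rate $r>0$ is attainable for $\mathcal G$ if, for all compact sets $\mathcal T_0\subset\mathcal T$ and $\mathcal K\subset\Omega\times\mathbb R$, there is a frame $\Phi$ such that*

$$\sup_{t\in\mathcal T_0}E_m(f_{w,t},\Phi)=O(m^{-r})$$

*for every $w$ supported in $\mathcal K$. We put $\kappa(\mathcal G)=\inf\{1/r:\ r\text{ is attainable}\}$.*

### 1.2 Ridgelets and curvelets

Ridgelets give $\kappa=0$ for hyperplanes [5]. Parabolic scaling gives $\kappa\le n/2$ for curved edges; see [6] for $d=2$ and [17] for $d=3$. We call $n/2$ the *curvelet exponent*.

The classical proof that curvelets are optimal embeds large hypercubes in the class of all $C^2$ edges [9]. It gives no positive lower bound for $\kappa$ here, because a finite-dimensional family has logarithmic metric entropy. Adaptive methods do gain from additional smoothness of the edge [18]. Schäfer [19] proved limitations for smoother edges, but for the particular class of $\alpha$-scaled systems. The general question of which singularities admit a sparse analysis is discussed by Donoho [10].

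### 1.3 The curvature index

For a symmetric matrix $A$, let $L_A=\{(u,Au):u\in\mathbb R^n\}$. For a subspace $V\subset\mathbb R^{2n}$, put

$$c_A(V)=\frac{n+\dim V}{2}-\dim(V\cap L_A).$$

Informally, at frequency $\lambda$ an edge with Hessian $A$ occupies $\lambda^{c_A(V)}$ wave packets that are elongated along $V$ in phase space. Curvelets, ridgelets and wavelets correspond to $V=0$, $V=\mathbb R^n\times0$ and $V=0\times\mathbb R^n$.

**Definition 1.2** *The index of a nonempty set $\mathcal A$ of symmetric matrices is*

$$\nu(\mathcal A)=\sup_\pi\ \min_V\ \sum_A\pi(A)\,c_A(V),\tag{1.2}$$

*where $\pi$ runs over the finitely supported probabilities on $\mathcal A$. For a contact element $p=(x,z,s)\in\mathbb R^{2n+1}$, let*

$$\mathcal A_p=\{\nabla^2\gamma_t(x):\ \gamma_t(x)=z,\ \nabla\gamma_t(x)=s\}.$$

*The index $\nu(\mathcal G)$ is the supremum of $\nu(\mathcal A_p)$ over those $p$ with $\mathcal A_p\ne\emptyset$.*

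Thus $\nu(\mathcal G_{\mathcal A})=\nu(\mathcal A)$. A single matrix has index zero, and for $A,A'\in\mathcal A$,

$$\tfrac12\operatorname{rank}(A-A')\le\nu(\mathcal A)\le n/2.\tag{1.3}$$

For the upper bound take $V=0$. For the lower bound give $A$ and $A'$ equal weight, and use $\dim(V\cap L_A)+\dim(V\cap L_{A'})\le\dim V+\dim(L_A\cap L_{A'})$.

### 1.4 Achievements

Our main result, Theorem 4.1, states that every mobile family obeys

$$\nu\le\kappa\le\frac{n+\nu}{3},\tag{1.4}$$

and that $\kappa=\nu$ for quadratic families and for mobile families of index zero. There are three main consequences.

1. For a mobile family, the curvelet exponent is optimal if and only if finitely many edges, tangent at a common point, have Hessians $A_i$ there and probability weights $\pi_i$ such that
$$\sum_i\pi_i\dim(V\cap L_{A_i})\le\tfrac12\dim V\quad\text{for every subspace }V\subset\mathbb R^{2n}.\tag{1.5}$$
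Otherwise a tight frame improves on the curvelet rate by a power of $m$.

2. A mobile family has an analogue of ridgelets, in the sense that $\kappa=0$, if and only if tangent edges always have equal Hessians at the point of contact. Otherwise no rate above $2$ is attainable. In the plane this determines $\kappa$ for every mobile family.

3. If $\mathcal A$ is a linear space, then $\kappa(\mathcal G_{\mathcal A})$ is half its noncommutative rank. This can exceed the bound (1.3) obtained by comparing edges two at a time.

The upper bound follows the localization principle of [4]. At frequency $\lambda$, a smooth edge is effectively quadratic on cells of side $\lambda^{-1/3}$, and Section 2 constructs an optimal system for quadratic edges.

The lower bound requires an uncertainty principle for many representations at once, whereas the principles familiar in sparse approximation concern two [11]. For linear observables, such entropic relations are due to De Palma and Trevisan [8], following Berta, Sutter and Walter [3]. Section 3 proves a version for nonlinear canonical transformations. It combines their heat flow idea with a decomposition into scales, in the spirit of the nonlinear Brascamp–Lieb inequality [1].

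## 2 Representation of quadratic singularities

Give $\mathbb R^{2n}$ its standard symplectic form, and write $V^\circ$ for the symplectic complement of $V$. The subspace $V$ is *isotropic* if $V\subset V^\circ$. Since $L_A^\circ=L_A$,

$$\dim(V^\circ\cap L_A)=n-\dim V+\dim(V\cap L_A).\tag{2.1}$$

### 2.1 An optimal flag

**Lemma 2.1** *For every nonempty $\mathcal A$, there are isotropic subspaces $V_0\subset\dots\subset V_n$, with $\dim V_k=k$, and a probability vector $(\theta_0,\dots,\theta_n)$ such that*

$$\sum_k\theta_k\,c_A(V_k)\le\nu(\mathcal A)\qquad\text{for all }A\in\mathcal A.\tag{2.2}$$

*For fixed $n$, the index takes finitely many values, and the supremum in (1.2) is attained.*

*Proof of Lemma.* By (2.1), $c_A(V^\circ)=c_A(V)$. The function $c_A$ is also submodular:

$$c_A(V\cap V')+c_A(V+V')\le c_A(V)+c_A(V').$$

Suppose first that $\mathcal A$ is finite. The vector $(\dim V,(c_A(V))_A)$ then takes finitely many values. By the minimax theorem, there is a finitely supported random subspace $V$ with $\mathbb Ec_A(V)\le\nu(\mathcal A)$ for all $A$. Among these choose one that maximizes $\mathbb E(\dim V-n)^2$. Replacing $V$ by $V^\circ$ with probability $1/2$, we may assume that its law is invariant under complementation.

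Suppose two subspaces in the support were not nested. Moving equal masses from them to their sum and intersection would preserve the inequalities and strictly increase $\mathbb E(\dim V-n)^2$. So the support is a chain closed under complementation. Replace its members of dimension greater than $n$ by their complements, and complete the resulting isotropic chain. This gives (2.2).

For general $\mathcal A$, the left side of (2.2) is lower semicontinuous on the compact space of weighted flags. The finite intersection property gives the claim.

Conversely, every weighted flag has $\sup_A\sum_k\theta_kc_A(V_k)\ge\nu(\mathcal A)$. Hence $\nu(\mathcal A)$ is the value of a linear program determined by the set of integer vectors $(\dim(V_k\cap L_A))_k$, $A\in\mathcal A$, for the optimal flag. There are finitely many such sets. Since $\nu(\mathcal A)$ is the supremum of the indices of finite subsets, it equals one of them, and for a finite set (1.2) is a maximum. ∎

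### 2.2 Wave packets

Let $T_{(a,b)}G(v)=e^{ib\cdot(v-a/2)}G(v-a)$ be the phase space translations on $L_2(\mathbb R^n)$. The product $T_\zeta T_{\zeta'}$ equals $T_{\zeta+\zeta'}$ times a phase whose argument is bilinear in $(\zeta,\zeta')$. Each symplectic matrix $S$ has a unitary metaplectic operator $M_S$, with $M_ST_\zeta M_S^{-1}=T_{S\zeta}$ [13].

Fix $R\ge1$ and the flag of Lemma 2.1. Choose an orthogonal symplectic matrix $O$ whose first $k$ columns span $V_k$, for each $k\le n$. Put $e_i=\theta_i+\dots+\theta_n$ and

$$S=O\operatorname{diag}(R^{e_1},\dots,R^{e_n},R^{-e_1},\dots,R^{-e_n}).$$

Then $\|S\|\le R$ and $\|S^{-1}\|\le R$.

Take a real $g\in C_c^\infty((-1,1)^n)$ with $\sum_{k\in\mathbb Z^n}g(v-k)^2=1$. For $\sigma>0$ with $\sigma^2\in[1/3,3]$, let $g_\sigma(v)=(\sigma/2\pi)^{n/2}g(v/\sigma)$. Since $2\sigma\le2\pi/\sigma$, Fourier series show that $(T_{\sigma k}g_\sigma)_{k\in\mathbb Z^{2n}}$ is a Parseval frame [7]. Therefore

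$$a_{k,l}=\frac1{\sqrt{2\pi}}\int_{1/3}^{3}\big\langle G(\cdot,\sigma),M_ST_{\sigma k}g_\sigma\big\rangle\,e^{-il\sigma^2}\,d(\sigma^2),\qquad l\in\mathbb Z,\tag{2.3}$$

defines an isometry from $L_2(dv\,d(\sigma^2))$ into $\ell_2$.

**Theorem 2.2** *Let $\Lambda\ge1$, $c\in\mathbb R$, $|b|\le\Lambda R$, and*

$$G(v,\sigma)=e^{i(c\sigma^2+\sigma b\cdot v+v\cdot Av/2)}\,\alpha(v/R,\sigma).\tag{2.4}$$

*Suppose that $A$ lies in a bounded set of symmetric matrices, and that $\alpha$ lies in a bounded set of Schwartz functions supported in the above range of $\sigma$. If $A\in\mathcal A$, there is a set of $O(\Lambda^{C}R^{2\nu(\mathcal A)})$ indices outside which*

$$\sum|a_{k,l}|^2=O_N(R^C\Lambda^{-N})\quad\text{for every }N.$$

*If $A\notin\mathcal A$, the same holds with $O(\Lambda^CR^{2n})$ indices. The exponent $C$ depends only on $n$, and the bounds are uniform in $R$, $\Lambda$, $b$, $c$ and the flag.*

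*Proof of Theorem.* Let $I_k(\sigma)$ be the inner product in (2.3).

*Distant packets.* Apply a product of $N$ of the operators $v_i,D_{v_i}$ to $G(\cdot,\sigma)$, or to $M_Sg_\sigma$. The result has norm $O(R^{n/2}(\Lambda R)^N)$ in the first case and $O(R^N)$ in the second. Commuting these operators with $T_{\sigma Sk}$ gives

$$|I_k(\sigma)|\le C_NR^{n/2}\big(1+|Sk|/(\Lambda R)\big)^{-N}.$$

For $\varrho\ge R$, there are $O(\varrho^{2n})$ indices with $|Sk|\le\varrho$. We may therefore discard all $k$ with $|Sk|>\Lambda^2R$.

*The remaining packets.* The chirp $\mathbf e_A(v)=e^{iv\cdot Av/2}$ is fixed by $T_\zeta$ for $\zeta\in L_A$. Put $L'=S^{-1}L_A$, and let $\zeta_k$ be the component of $S^{-1}(0,b)-k$ orthogonal to $L'$. By the composition rule,

$$T_{-\sigma Sk}G=e^{ic_k\sigma^2}\,\alpha_k\,T_{\sigma S\zeta_k}\mathbf e_A,\qquad\alpha_k(v)=\alpha\big((v+\sigma(Sk)_1)/R,\sigma\big).$$

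Here $c_k$ is real and independent of $\sigma$, and $(Sk)_1$ is the position component of $Sk$. Thus

$$I_k(\sigma)=e^{ic_k\sigma^2}\big\langle T_{\sigma\zeta_k}M_S^{-1}\mathbf e_A,\ g_{k,\sigma}\big\rangle,\qquad g_{k,\sigma}=M_S^{-1}\overline{\alpha_k}\,M_Sg_\sigma.$$

Write $\overline{\alpha_k}$ as a superposition of modulations $e^{i\xi\cdot v/R}$ with a rapidly decreasing weight. Conjugation by $M_S$ turns each modulation into the translation by $S^{-1}(0,\xi/R)$, whose length is at most $|\xi|$. Since $|(Sk)_1|/R\le\Lambda^2$, every Schwartz seminorm of $\partial_\sigma^qg_{k,\sigma}$ is $O(\Lambda^{2q})$.

Choose an orthogonal symplectic $O'$ taking $L'$ to $\mathbb R^n\times0$. The operators $M_{O'}$ act uniformly boundedly on the Schwartz class. The distribution $M_{O'}M_S^{-1}\mathbf e_A$ is translation invariant, hence constant, and testing against a Gaussian shows that the constant is $O(R^C)$. Under the same rotation, $T_{\sigma\zeta_k}$ becomes a modulation. So the last inner product is a constant times the Fourier transform of $M_{O'}g_{k,\sigma}$, conjugated and evaluated at a point of length $\sigma|\zeta_k|$. It follows that

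$$\big|\partial_\sigma^q\big(e^{-ic_k\sigma^2}I_k(\sigma)\big)\big|\le C_{q,N}R^C\Lambda^{2q}(1+|\zeta_k|)^{-N}.$$

We may thus discard those $k$ with $|\zeta_k|>\Lambda$. Integrating by parts in (2.3), we may also discard those $l$ with $|l-c_k|>\Lambda^3$.

*Counting.* Let $\mathcal E$ be the image of the unit ball under $S$. Each retained point $Sk$ lies in $\mathcal D+\Lambda\mathcal E$, where $\mathcal D$ is the part of the plane $(0,b)+L_A$ within distance $2\Lambda^2R$ of the origin. By packing, $\mathcal D$ is covered by

$$O\big((\Lambda^2R)^n/\operatorname{vol}_n(L_A\cap\mathcal E)\big)$$

translates of $L_A\cap\mathcal E$. Each translate accounts for $O(\Lambda^{2n})$ values of $k$.

The axes of $\mathcal E$, in decreasing order, generate the flag $V_1\subset\dots\subset V_n\subset V_{n-1}^\circ\subset\dots\subset V_0^\circ$. Take an orthonormal basis of $L_A$ adapted to this flag. Each basis vector, multiplied by the length of the corresponding semiaxis, lies in $\mathcal E$. With $a_k=\dim(V_k\cap L_A)$, formula (2.1) then gives

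$$\operatorname{vol}_n(L_A\cap\mathcal E)\gtrsim R^{\sum_k\theta_k(a_k-(k-a_k))}.$$

The number of retained indices is therefore $O(\Lambda^CR^{2\sum_k\theta_kc_A(V_k)})$. Apply (2.2) if $A\in\mathcal A$, and $c_A(V_k)\le n$ otherwise. ∎

## 3 An uncertainty principle

In this section $x\in\mathbb R^d$, $h$ is a small parameter, and $\operatorname{Op}$ is the semiclassical Weyl quantization. Fourier integral operators are semiclassical, compactly microlocalized, of order zero, and associated with local symplectomorphisms. We use three standard facts about them [12, §2.2], [21].

- They are uniformly bounded on $L_2$.
- They have microlocal inverses, modulo $O(h^\infty)$, near points of ellipticity.
- If two symbols $a,b$ correspond under the symplectomorphism near the wave front set of $W$, then $\operatorname{Op}(a)W-W\operatorname{Op}(b)=O(h)$ in norm (Egorov's theorem).

Fix finitely many symplectomorphisms $\chi_i$ from a neighborhood of $p_0\in\mathbb R^{2d}$ into $T^*\mathbb R^d$. Let $Y_i$ be the position component of $\chi_i$, and let $L_i=\ker dY_i(p_0)$, a Lagrangian subspace. Fix probability weights $\pi_i$ and put

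$$\Delta=\max_{V\subset\mathbb R^{2d}}\Big(\sum_i\pi_i\dim(V\cap L_i)-\tfrac12\dim V\Big).$$

**Theorem 3.1** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $W_i$ be Fourier integral operators associated with $\chi_i^{-1}$, whose wave front sets lie in the ball $B(p_0,\delta)$ on the output side. Suppose that, as $h\to0$, there are unit vectors $\psi$ with*

$$\|x\psi\|+\|hD\psi\|=O(1),\qquad\|\psi-W_iu_i\|=o(1)\quad\text{for every }i,$$

*where $\|u_i\|=O(1)$ and $u_i$ is supported in $N_i$ disjoint cubes of side at most $h$. Then, for small $h$,*

$$\sum_i\pi_i\log N_i\ge(d/2-\Delta-\varepsilon)\log(1/h).$$

The proof moves $\psi$ randomly along the fibers of $Y_i$. This produces an entropy of at most about $\log N_i$. We bound the entropy from below one scale at a time, comparing the motion at each scale with a linear translation.

### 3.1 A balanced inner product

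The next lemma is a form of operator scaling; compare [15]. The compactness step comes from [2].

**Lemma 3.2** *There is an inner product on $\mathbb R^{2d}$ for which the orthogonal projections $\Pi_i$ onto $L_i$ satisfy*

$$\operatorname{tr}\big(\tfrac12I-M\big)_+\le\Delta+\varepsilon/2,\qquad M=\sum_i\pi_i\Pi_i.$$

*Proof of Lemma.* For positive definite $Q$, put

$$\phi(Q)=\sum_i\pi_i\log\det(Q|_{L_i})-\tfrac12\log\det Q,$$

where $Q|_{L_i}$ is the restricted quadratic form. We claim that

$$\phi(Q)\ge-2\Delta\|\log Q\|-C.\tag{3.1}$$

Given an orthonormal basis, let $U_k$ be the span of its first $k$ vectors, and let $J_i$ be the set of $k$ at which $\dim(U_k\cap L_i)$ jumps. The Plücker coordinate of $L_i$ indexed by $J_i$ is nonzero. Moreover,

$$C_k:=\sum_i\pi_i\,\#(J_i\cap[1,k])-k/2\le\Delta,\qquad C_{2d}=0.$$

These Plücker coordinates remain nonzero for nearby bases. By compactness, every orthonormal basis admits sets $J_i$ satisfying the last display, with Plücker coordinates bounded uniformly away from zero.

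Apply this to an eigenbasis of $Q$, with eigenvalues $e^{q_1}\le\dots\le e^{q_{2d}}$. The Cauchy–Binet formula and summation by parts give

$$\phi(Q)\ge-\sum_{k<2d}C_k(q_{k+1}-q_k)-C\ge-\Delta(q_{2d}-q_1)-C,$$

which proves (3.1).

Consequently $\phi(Q)+(2\Delta+\varepsilon)\|\log Q\|$ has a minimizer, which we take as our inner product. Along the path $Q^{1/2}e^{sZ}Q^{1/2}$, with $Z$ symmetric, the norm of the logarithm changes by at most $|s|\|Z\|$. In the coordinates given by $Q^{1/2}$, the derivative of $\phi$ at $s=0$ is $\operatorname{tr}((M-\frac12I)Z)$. Hence the trace norm of $M-\frac12I$ is at most $2\Delta+\varepsilon$. Its trace is zero, and the lemma follows. ∎

Gaussian vectors will be defined using this inner product. For the rest of this section, $C$ may depend on the inner product and on the $\chi_i$. It does not depend on $h$, on $\delta$, or on the integers $K$ and $j$ below.

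### 3.2 Entropy

Let $\operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log\rho$ be the von Neumann entropy of a density operator. The *Holevo information* of a random density operator $\rho$ is $\operatorname{Ent}(\mathbb E\rho)-\mathbb E\operatorname{Ent}(\rho)$. By the data processing inequality, it cannot increase when a channel is applied.

We also need a continuity bound. Take two uniform ensembles of $m$ states, with corresponding states at most $\eta$ apart in trace norm. Then their Holevo informations differ by at most

$$\eta\log m+4\log2,\tag{3.2}$$

whatever the dimension of the Hilbert space [20, Corollary 2].

Let $T^h_v$ be the semiclassical translation by $v\in\mathbb R^{2d}$. For a random vector $X$ with finite variance, define

$$H(X)=\operatorname{Ent}\big(\mathbb E\,T_X^h\,\psi\psi^*\,(T_X^h)^*\big).$$

This is finite because the state has finite second moments. Write $\mathfrak h$ for differential entropy. For independent $X,X',X''$,

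$$0\le H(X+X'+X'')-H(X+X'')\le H(X+X')-H(X),\tag{3.3}$$

and, when $X$ has a bounded density,

$$H(X+X')-H(X)\le\mathfrak h(X+X')-\mathfrak h(X).\tag{3.4}$$

Indeed, $H(X+X')-H(X)$ is the Holevo information about $X'$. Translations commute in their action on states, so (3.3) is data processing under the random translation $X''$. Inequality (3.4) is data processing under the preparation of a state from the classical variable $X+X'$.

Fix a large integer $K$ and put $r_j=hK^j$. Let $J$ be the largest integer with $r_J\le1/\log(1/h)$. Let $G_j$ be a centered Gaussian vector with covariance $r_j^2I$. We claim that

$$H(G_J)-H(G_0)\ge(d-o(1))\log(1/h).\tag{3.5}$$

The identity $\int T_v^h\psi\psi^*(T_v^h)^*dv=(2\pi h)^dI$ bounds the operator norm of the state defining $H(G_J)$ by $C(h/r_J^2)^d$. Thus $H(G_J)\ge d\log(r_J^2/h)-C$.

To bound $H(G_0)$, expand the vector-valued function $\xi\mapsto T^h_{h\xi}\psi$ in normalized Hermite polynomials, with coefficients $\psi_a$, $a\in\mathbb N^{2d}$. The state is $\sum_a\psi_a\psi_a^*$, so its entropy is at most the Shannon entropy of $(\|\psi_a\|^2)_a$. By the moment assumption on $\psi$,

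$$\sum_a|a|\,\|\psi_a\|^2=\mathbb E\|\nabla_\xi T^h_{h\xi}\psi\|^2=O(1).$$

A distribution on $\mathbb N^{2d}$ with bounded mean has bounded entropy. This proves (3.5).

For $\Sigma\ge0$, let $F_j(\Sigma)$ be the value of $H$ at a centered Gaussian vector with covariance $r_j^2(I+\Sigma)$. The next lemma is a discrete form of the heat flow argument of [3, 8].

**Lemma 3.3** *For every $j$,*

$$\sum_i\pi_i\big(F_j(K^2\Pi_i)-F_j(0)\big)\ge\tfrac12\big(H(G_{j+1})-H(G_j)\big)-(\Delta+\varepsilon/2)\log K-C.$$

*Proof of Lemma.* Drop the subscript $j$. By (3.3), $F$ is increasing, and $F(\Sigma+\Sigma')-F(\Sigma)$ is decreasing in $\Sigma$.

Suppose $I\le\sum_ac_aP_a$, where the $P_a$ are orthogonal projections and $c_a\ge0$. For an integer $N$, put $m_a=\lceil Nc_a\rceil$. For $s\ge1$, the two monotonicity properties give

$$\begin{aligned}F((s+1)I)-F(sI)&\le\sum_am_a\big(F(sI+P_a/N)-F(sI)\big)\\&\le\sum_am_a\big(F((s+1/N)P_a)-F(sP_a)\big)\\&\le\sum_a\frac{m_a}N\big(F(sP_a)-F((s-1)P_a)\big).\end{aligned}$$

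Let $N\to\infty$ and sum over $s=1,\dots,K^2$. Since $F(I)-F(0)\le C$ by (3.4),

$$H(G_{j+1})-H(G_j)\le\sum_ac_a\big(F(K^2P_a)-F(0)\big)+C.$$

Apply this to $I\le2M+2(\frac12I-M)_+$, writing the second term as a combination of rank one projections. For each of those, (3.4) gives $F(K^2P_a)-F(0)\le\frac12\log(1+K^2)$. By Lemma 3.2, their coefficients sum to at most $2\Delta+\varepsilon$. ∎

### 3.3 Linearization at one scale

Choose $\delta$ so small that $\delta K\log K\le1$ and all the $\chi_i$ are defined near the closure of $B(p_0,2\delta)$. Fix $i$. Let $Y^0$ be the affine Taylor polynomial of $Y_i$ at $p_0$, and put

$$q=(Y_i-Y^0)\,\omega((\cdot-p_0)/\delta),$$

where $\omega$ is a fixed cutoff, equal to one on the unit ball and supported in its double. Then $Y^0+q=Y_i$ on $B(p_0,\delta)$. The function $\delta^{-2}q(p_0+\delta\,\cdot)$ is bounded in $C_c^\infty$, so

$$\int|\xi|\,|\hat q(\xi)|\,d\xi\le C\delta.\tag{3.6}$$

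For $\zeta\in\mathbb R^d$, define the unitary operators

$$U_\zeta=e^{i\zeta\cdot\operatorname{Op}(Y^0+q)/h},\qquad U^0_\zeta=e^{i\zeta\cdot\operatorname{Op}(Y^0)/h}.$$

Up to a phase, $U^0_\zeta=T^h_{B\zeta}$, where $B$ is a linear isomorphism of $\mathbb R^d$ onto $L_i^\circ=L_i$.

Let $\zeta_0,\zeta_1,\dots$ be independent, with $\zeta_j$ uniform on $r_j\{0,\dots,K-1\}^d$. Define

$$\rho_{i,0}=\psi\psi^*,\qquad\rho_{i,j+1}=\mathbb E\,U_{\zeta_j}\rho_{i,j}U_{\zeta_j}^*.$$

**Lemma 3.4** *For $0\le j<J$,*

$$\operatorname{Ent}(\rho_{i,j+1})-\operatorname{Ent}(\rho_{i,j})\ge F_j(K^2\Pi_i)-F_j(0)-C.$$

*Proof of Lemma.* Let $\mathcal C$ be the channel that applies the random translation $G_j$. For a bounded operator $Z$, put $Z'=\mathcal C^*(Z)$. Translating the density of $G_j$ by $v$ changes it by at most $C|v|/r_j$ in $L_1$. Hence

$$\|[T_v^h,Z']\|\le C\|Z\|\,|v|/r_j.$$

The operator $\operatorname{Op}(q)$ is a superposition, with weight $\hat q(\xi)$, of translations of length $h|\xi|$. By (3.6),

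$$\|[\operatorname{Op}(q),Z']\|\le C\|Z\|\,\delta h/r_j,$$

and the same holds for every translate of $Z'$.

Conjugate $Z'$ by $U^0_{(1-s)\zeta}U_{s\zeta}$ and differentiate in $s\in[0,1]$. The derivative is $h^{-1}$ times a conjugate of such a commutator with $\zeta\cdot\operatorname{Op}(q)$. By duality, every state $\rho$ obeys

$$\big\|\mathcal C(U_\zeta\rho U_\zeta^*)-\mathcal C(U^0_\zeta\rho U_\zeta^{0*})\big\|_1\le C\delta|\zeta|/r_j.\tag{3.7}$$

The left side of the lemma is the Holevo information of $U_{\zeta_j}\rho_{i,j}U_{\zeta_j}^*$. Apply $\mathcal C$, which can only decrease it. Since $\mathcal C$ commutes with conjugation by $U^0_\zeta$, we can use (3.7) to replace $U_{\zeta_j},U_{\zeta_{j-1}},\dots,U_{\zeta_0}$ successively by their linear versions. The total error in trace norm is at most $C\delta K$. The ensemble has $K^d$ members, so by (3.2) and the choice of $\delta$, its information changes by at most $C$.

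With $\zeta'=\zeta_0+\dots+\zeta_{j-1}$, we have obtained the lower bound

$$H(G_j+B\zeta_j+B\zeta')-H(G_j+B\zeta')-C.$$

As $|\zeta'|\le Cr_j$, (3.3) and (3.4) show that this is at least $H(G_j+B\zeta_j)-H(G_j)-C$.

Finally, let $G'$ be an independent Gaussian vector with covariance $K^2r_j^2\Pi_i$. The density of $G_j+B\zeta_j$ is at most $Cr_j^{-2d}K^{-d}$. The covariance of $G_j+B\zeta_j+G'$ is at most $Cr_j^2(I+K^2\Pi_i)$. Adding $G'$ therefore raises the differential entropy by at most $C$, and

$$F_j(K^2\Pi_i)\le H(G_j+B\zeta_j+G')\le H(G_j+B\zeta_j)+C.\qquad∎$$

### 3.4 Summing over scales

*Proof of Theorem 3.1.* Sum Lemmas 3.3 and 3.4 over $j<J$. By (3.5) and $J\log K\le\log(1/h)$,

$$\sum_i\pi_i\operatorname{Ent}(\rho_{i,J})\ge\Big(\frac d2-\Delta-\frac\varepsilon2-\frac C{\log K}-o(1)\Big)\log(1/h).\tag{3.8}$$

We fix $K$, and then $\delta$, so that $C/\log K\le\varepsilon/4$.

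Let $y$ be the variable of $u_i$. Egorov's theorem gives $\operatorname{Op}(Y^0+q)W_i-W_iy=O(h)$. By Duhamel's formula,

$$U_\zeta W_i-W_ie^{i\zeta\cdot y/h}=O(|\zeta|).$$

Since $\sum_{j<J}|\zeta_j|=O(r_J)=o(1)$, we obtain

$$U_{\zeta_{J-1}}\cdots U_{\zeta_0}\psi=W_i\big(e^{i(\zeta_0+\dots+\zeta_{J-1})\cdot y/h}u_i\big)+o(1).$$

The exponential is constant up to $o(1)$ on each of the $N_i$ cubes $Q$. So all these vectors lie within $o(1)$ of the span of the $N_i$ vectors $W_i(1_Qu_i)$.

The $N_i$ largest eigenvalues of $\rho_{i,J}$ therefore carry mass $1-o(1)$. Its rank is at most $K^{dJ}\le h^{-d}$. Hence

$$\operatorname{Ent}(\rho_{i,J})\le\log N_i+o(\log(1/h)),$$

and (3.8) completes the proof. ∎

## 4 Main Result

**Theorem 4.1** *Let $d=n+1\ge2$.*

1. *Every mobile family $\mathcal G$ obeys $\nu(\mathcal G)\le\kappa(\mathcal G)\le(n+\nu(\mathcal G))/3$.*
2. *Every quadratic family obeys $\kappa(\mathcal G_{\mathcal A})=\nu(\mathcal A)$.*
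3. *If $\mathcal G$ is mobile and $\nu(\mathcal G)=0$, then $\kappa(\mathcal G)=0$.*

*In parts 1 and 2, the upper bound is achieved by one tight frame that depends only on the family.*

The proof occupies the next section. We first draw the consequences announced in the introduction.

**Corollary 4.2** *Let $\mathcal G$ be mobile. Then $\kappa(\mathcal G)=n/2$ if and only if (1.5) holds for some $p$, some finitely many $A_i\in\mathcal A_p$ and some probability weights. Also, $\kappa(\mathcal G)=0$ if every $\mathcal A_p$ has at most one element, and $\kappa(\mathcal G)\ge1/2$ otherwise.*

*Proof of Corollary.* By part 1, $\kappa=n/2$ exactly when $\nu=n/2$. By Lemma 2.1 the suprema defining $\nu$ are attained, so this is equivalent to (1.5). The second assertion follows from parts 1 and 3 and (1.3). ∎

For a linear space of matrices, the noncommutative rank is given by the formula of Fortin and Reutenauer [14]:

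$$\operatorname{ncrank}\mathcal A=\min_{U\subset\mathbb R^n}(n-\dim U+\dim\mathcal AU),\qquad\mathcal AU=\sum_{A\in\mathcal A}AU.$$

**Corollary 4.3** *If $\mathcal A$ is a linear space of symmetric matrices, then $\kappa(\mathcal G_{\mathcal A})=\frac12\operatorname{ncrank}\mathcal A$.*

*Proof of Corollary.* Put $c(V)=\max_Ac_A(V)$. For each $V$ the maximum is attained on a dense open subset of $\mathcal A$. Thus $c$ is submodular, and (2.2) at a generic $A$ gives $\nu(\mathcal A)\ge\min_Vc(V)$. The reverse inequality is immediate.

The minimizers of $c$ are closed under intersection. The smallest one is therefore invariant under the maps $(u,v)\mapsto(u,sv+Au)$, with $s\ne0$ and $A\in\mathcal A$, since these permute the spaces $L_{A'}$, $A'\in\mathcal A$. It thus has the form $U\times Z$ with $\mathcal AU\subset Z$. On all such subspaces, $c=(n-\dim U+\dim Z)/2$. ∎

*Remark 1.* In $\mathbb R^3$, take $\mathcal A=\{\operatorname{diag}(a,1):1\le a\le2\}$. The line $V$ common to all the $L_A$, together with (1.3), gives $\nu=1/2$. These strictly convex edges admit every rate below $2$, while the curvelet rate is $1$.

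*Remark 2.* In $\mathbb R^7$, let $\mathcal A$ consist of the matrices $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, with $B$ a skew-symmetric $3\times3$ matrix. All differences have rank at most $4$, so (1.3) gives only $\kappa\ge2$. But the skew-symmetric $3\times3$ matrices have noncommutative rank $3$, and $\mathcal A$ has noncommutative rank $6$. Hence $\kappa=3$, the curvelet exponent.

## 5 Proof of the Main Result

### 5.1 The lower bound

Suppose that $r$ is attainable. Fix $p=(x_0,z_0,s_0)$, finitely many $A_i\in\mathcal A_p$, and probability weights $\pi_i$. We must show that

$$1/r\ge\nu_0:=\min_V\sum_i\pi_ic_{A_i}(V).\tag{5.1}$$

*Slices.* By (1.1), the $i$th edge belongs to a subfamily $\gamma_y^i$, indexed by $y$ near $0\in\mathbb R^d$, for which $y\mapsto(\gamma_y^i(x_0),\nabla\gamma^i_y(x_0))$ is a local diffeomorphism. We call this subfamily a *slice*. For a quadratic family, simply vary $(b,c)$.

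The phase $\theta(\gamma_y^i(x)-z)$ generates the local symplectomorphism

$$\chi_i:\ \big(x,\gamma^i_y(x);-\theta\nabla\gamma_y^i(x),\theta\big)\longmapsto\big(y;\theta\,\partial_y\gamma^i_y(x)\big)$$

near $p_0=(x_0,z_0;-s_0,1)$. The fibers of $Y_i$ are the conormal bundles of the edges in the slice.

Write covectors as $(-\theta s,\theta)$, and use the linear coordinates $(dx,ds;\,d\theta;\,dz-s_0\cdot dx)$ at $p_0$. Then $L_i=L_{A_i}\times\mathbb R\times0$. Given $V\subset\mathbb R^{2d}$, intersect it with the hyperplane where the last coordinate vanishes, and let $V'$ be the projection of the result to $\mathbb R^{2n}$. Put $\iota=1$ if $V$ contains the $\theta$ axis, and $\iota=0$ otherwise. Then

$$\dim V\ge\dim V'+\iota,\qquad\dim(V\cap L_i)\le\dim(V'\cap L_{A_i})+\iota.$$

It follows that $d/2-\Delta\ge\nu_0$.

*The analysis operators.* Take cutoffs $w(x,z)$ and $\omega(y)$ with small supports, equal to one near the base points. Let $f_y^i=w1_{\{z<\gamma_y^i\}}$, and let $\Phi$ attain the rate $r$ uniformly on these images, for $y$ near the support of $\omega$.

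Put $\eta_i=\partial_y\gamma^i_0(x_0)$, which is nonzero, and choose $e_i$ with $e_i\cdot\eta_i=1$. Define

$$v_y^i=h^{-1/2}(f^i_{y+he_i}-f_y^i),\qquad\Gamma_i\varphi(y)=h^{-d/2}\omega(y)\langle\varphi,v_y^i\rangle.$$

Comparing volumes gives

$$\|v^i_y\|\le C,\qquad\|v_y^i-v^i_{y'}\|^2\le C|y-y'|/h.\tag{5.2}$$

The kernel of $\Gamma_i$ is

$$\frac{\omega(y)w(x,z)}{2\pi h^{(d+1)/2}}\int e^{i\theta(\gamma_y^i(x)-z)/h}\,\frac{e^{i\theta b_h}-1}{i\theta}\,d\theta,\qquad b_h=\frac{\gamma^i_{y+he_i}(x)-\gamma^i_y(x)}h.$$

Insert a cutoff in $\theta$, supported in $[1/4,4]$ and equal to one on $[1/2,2]$. This gives a Fourier integral operator associated with $\chi_i$. It is elliptic at $p_0$, because $b_h\to1$ there.

In the complementary part, $|\theta\partial_y\gamma_y^i-\eta'|\ge c(1+|\theta|)$ for all $\eta'$ near $\eta_i$, provided the supports of $w$ and $\omega$ are small. Integration by parts in $y$ makes that part $O(h^\infty)$ after microlocalization near $(0,\eta_i)$.

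Fix $\varepsilon>0$ and take $\delta$ from Theorem 3.1. Let $P$ be a semiclassical pseudodifferential operator with compactly supported kernel, elliptic at $p_0$ and microlocalized in a sufficiently small part of $B(p_0,\delta)$. Composing $P$ with the microlocal inverses gives operators $W_i$ as in Theorem 3.1, with

$$\|W_i\Gamma_i-P\|_{HS}=O(h^\infty).$$

The Hilbert–Schmidt norms also satisfy $\|P\|_{HS}^2\asymp h^{-d}$ and $\|XP\|_{HS}^2+\|hDP\|_{HS}^2=O(h^{-d})$, where $X=(x,z)$.

*Selecting one frame element.* Fix $0<\eta<1$ and put $m=\lceil h^{-(1+\eta)/r}\rceil$. Cover the support of $\omega$ by a grid of cubes $Q$ of side $h^{1+\eta}$, with centers $y_Q$. Let $\Phi_{i,Q}$ consist of the frame elements giving the $m$ largest coefficients of $f^i_{y_Q}$ or of $f^i_{y_Q+he_i}$. By the assumed rate, (5.2) and the upper frame bound,

$$\sum_{\varphi\notin\Phi_{i,Q}}|\langle\varphi,v_y^i\rangle|^2\le Ch^\eta\qquad(y\in Q).$$

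Let $E_{i,\varphi}$ be the union of the cubes with $\varphi\in\Phi_{i,Q}$, and let $N_{i,\varphi}$ be their number. Then $\sum_\varphi N_{i,\varphi}\le Cmh^{-(1+\eta)d}$. Put

$$\begin{aligned}\mathcal B(\varphi)={}&\|XP\varphi\|^2+\|hDP\varphi\|^2+\sum_i\Big(\|\Gamma_i\varphi\|^2+h^{-\eta}\|1_{E^c_{i,\varphi}}\Gamma_i\varphi\|^2\Big)\\&+\sum_i\Big(h^{-1}\|(W_i\Gamma_i-P)\varphi\|^2+h^{\eta d}N_{i,\varphi}/m\Big).\end{aligned}$$

The preceding estimates and the upper frame bound give $\sum_\varphi\mathcal B(\varphi)=O(h^{-d})$. The lower frame bound gives $\sum_\varphi\|P\varphi\|^2\gtrsim h^{-d}$. So some $\varphi$ has $P\varphi\ne0$ and $\mathcal B(\varphi)=O(\|P\varphi\|^2)$.

For this element, put

$$\psi=\frac{P\varphi}{\|P\varphi\|},\qquad u_i=\frac{1_{E_{i,\varphi}}\Gamma_i\varphi}{\|P\varphi\|}.$$

These satisfy the hypotheses of Theorem 3.1. Frame elements have bounded norms, so $N_{i,\varphi}=O(mh^{-\eta d})$. We conclude that

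$$(1+\eta)/r+\eta d\ge\nu_0-\varepsilon.$$

Letting $\eta$ and $\varepsilon$ tend to zero proves (5.1).

### 5.2 The localized frame

We construct the frame as a composition of isometries. Fix $\mathcal T_0$ and $w$; all estimates are uniform over $\gamma=\gamma_t$, $t\in\mathcal T_0$. We may extend these functions smoothly to $\mathbb R^n$ without changing them near the projection of $\operatorname{supp}w$.

The Fourier transform of the image in $z$ has the form

$$F(x,\tau)=(2\pi)^{-1/2}\int f(x,z)e^{i\tau z}dz=e^{i\tau\gamma(x)}a(x,\tau).$$

Here $a$ has compact support in $x$, and integration by parts gives

$$|\partial_x^q\partial_\tau^ka|\le C_{q,k}(1+|\tau|)^{-1-k}.\tag{5.3}$$

Choose smooth compactly supported windows with $\beta_0(\tau)^2+\sum_{j\ge1}\beta(2^{-j}|\tau|)^2=1$ and $\operatorname{supp}\beta\subset[1/2,2]$. Expand $\beta_0F$ in the Hermite basis, where its coefficients decay rapidly. For negative $\tau$ use the complex conjugate of the construction below.

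Consider the piece $\beta(\tau/\lambda)F$, with $\lambda=2^j$. Take the cell size $\ell=\lambda^{-1/3}$ for a mobile family and $\ell=1$ for a quadratic family. Put $R=\lambda^{1/2}\ell$ and $\sigma=(\tau/\lambda)^{1/2}$.

Let $\tilde g$ be a Schwartz function on $\mathbb R$ of unit norm, with spectrum in $[-1/8,1/8]$. By Poisson summation, $\sum_k|\tilde g(z-k)|^2=1$. For each $p=(x_p,z_p,s_p)\in\ell\mathbb Z^{2n+1}$, perform the following operations.

1. Multiply by $\tilde g((z-z_p)/\ell)\,g((x-x_p)/\ell)$ in physical space. The frequency $\tau$ stays in $[\lambda/3,3\lambda]$.
2. Apply the Fourier multiplier $g((D_x/\tau-s_p)/\ell)$.
3. Multiply by $e^{-i\tau s_p\cdot(x-x_p)}$ and pass unitarily to the variables $v=\tau^{1/2}(x-x_p)$ and $\sigma^2$.
4. Take the coefficients (2.3) for the set $\mathcal A_p$. If that set is empty, use $S=I$.

Altogether this is an isometry of $L_2(\mathbb R^d)$ into $\ell_2$, and so it defines a tight frame. Put

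$$D_p=\ell^{-1}\big|(\gamma(x_p)-z_p,\ \nabla\gamma(x_p)-s_p)\big|.$$

**Lemma 5.1** *After step 3, the piece indexed by $p$ has the form (2.4), with $A=\nabla^2\gamma(x_p)$ and $|b|\le RD_p$. Every Schwartz seminorm of its amplitude is $O_N((1+D_p)^{-N})$ for every $N$. The piece vanishes except for $O(\ell^{-n})$ values of $x_p$.*

*Proof of Lemma.* Put $u=(x-x_p)/\ell$ and $a_j=\beta(\tau/\lambda)a$. After step 1, the piece is $e^{i\tau\gamma(x)}$ times

$$g(u)\int\phi_1(\xi)\,e^{i\xi(\gamma(x)-z_p)/\ell}\,a_j(x,\tau+\xi/\ell)\,d\xi,$$

where $\phi_1\in C_c^\infty$ is fixed. By (5.3), all its derivatives in $(u,\sigma)$ are $O(\lambda^{-1})$. Integration by parts in $\xi$ gives, in addition, rapid decay in $|\gamma(x_p)-z_p|/\ell$.

Replace $\gamma$ in the exponential by its quadratic Taylor polynomial at $x_p$. For a mobile family, the change in phase has bounded derivatives in $(u,\sigma)$ because $\lambda\ell^3=1$. For a quadratic family it is zero. Absorb it into the amplitude, which we call $\alpha_1$.

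Put $\mu=\tau\ell^2\ge1/3$ and $b_0=(\nabla\gamma(x_p)-s_p)/\ell$. Apart from the factor removed in step 3, the phase is now

$$\tau\gamma(x_p)+\mu(b_0\cdot u+u\cdot Au/2).$$

Step 2 is a superposition of translations in $u$. It replaces $\alpha_1$ by

$$\int\phi_2(\xi)\,e^{i\xi\cdot(b_0+Au)+i\xi\cdot A\xi/(2\mu)}\,\alpha_1(u+\xi/\mu,\sigma)\,d\xi,$$

with a fixed Schwartz function $\phi_2$. Since $\alpha_1$ has bounded support in $u$, this is a Schwartz function with the same bounds. Integration by parts against $e^{i\xi\cdot b_0}$ gives rapid decay in $b_0$.

Finally, $v=\sigma Ru$, so the phase has the form (2.4) with $b=Rb_0$. The Jacobian factor is $\lambda^{1/2}\tau^{-n/4}$, which is offset by the factor $\lambda^{-1}$. ∎

### 5.3 Piecing up

Fix $\varepsilon>0$ and a large $J$, and put $\Lambda=2^{\varepsilon J}$. By (5.3), the scales $j>J$ carry energy $O(2^{-J})$. At scales $j\le J$, Lemma 5.1 shows that the cells with $D_p>\Lambda$ carry energy $O_N(2^{CJ}\Lambda^{-N})$. At each scale, $O(\ell^{-n}\Lambda^{n+1})$ cells remain.

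For a quadratic family, $A\in\mathcal A$. Theorem 2.2 retains $O(\Lambda^CR^{2\nu})=O(\Lambda^C\lambda^\nu)$ coefficients at scale $j$.

Now consider a mobile family and a scale $j\ge4\varepsilon J$. In the remaining cells, $\ell D_p\le2^{-\varepsilon J/3}$. By (1.1) and compactness, there is a parameter $t'$ within $C\ell D_p$ of $t$ whose edge has contact element exactly $p$. Its Hessian $A'\in\mathcal A_p$ obeys $\|A-A'\|\le C\ell D_p$.

Replacing $A$ by $A'$ multiplies the amplitude by $e^{i\mu u\cdot(A-A')u/2}$, and $\mu\|A-A'\|\le CD_p$. The rapid decay in Lemma 5.1 keeps the new amplitude in a bounded set of Schwartz functions. Theorem 2.2 therefore retains

$$O(\Lambda^C\ell^{-n}R^{2\nu})=O\big(\Lambda^C\lambda^{(n+\nu)/3}\big)$$

coefficients at this scale. For $j<4\varepsilon J$, the bound for arbitrary $A$ retains $O(\Lambda^C)$ coefficients, with a larger $C$ that still depends only on $n$. The same number suffices for $\beta_0F$.

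Let $\kappa_0=\nu$ in the quadratic case and $\kappa_0=(n+\nu)/3$ in the mobile case. We have kept $O(J2^{J(\kappa_0+C\varepsilon)})$ coefficients. Taking $N$ large, the others have energy $O(2^{-J})$. Since $\varepsilon$ is arbitrary, $\kappa\le\kappa_0$. This proves parts 1 and 2.

### 5.4 Families of index zero

Suppose that $\mathcal G$ is mobile and $\nu=0$. By (1.3), every nonempty $\mathcal A_p$ consists of one matrix $A(p)$. By (1.1), this is a smooth function on an open set. Every edge solves

$$\nabla^2\gamma=A(x,\gamma,\nabla\gamma).$$

By uniqueness for ordinary differential equations along segments, two edges tangent over a point of a ball in $\Omega$ coincide over that ball.

As in the ridgelet construction, we apply wavelets to Radon transforms. Take a slice $(\gamma_y)$, a cutoff $\omega(y)$, and a cutoff $\omega_1(x)$ supported in a closed ball $\mathbb B\subset\Omega$. Put

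$$\mathcal Ru(y)=\omega(y)\int u(x,\gamma_y(x))\,\omega_1(x)\,dx.$$

For small supports, $\mathcal R$ is a classical Fourier integral operator of order $-n/2$ associated with a canonical graph. Hence it maps $L_2$ to $H^{n/2}$. Moreover, $\mathcal R^*\langle D\rangle^n\mathcal R$ is a nonnegative pseudodifferential operator of order zero, elliptic at the conormals of the slice where the cutoffs do not vanish [16].

Fix $\mathcal T_0$ and $\mathcal K$. The unit conormals over $\mathcal K$ of the edges with $t\in\mathcal T_0$ form a compact set $\mathcal N$. Choose finitely many transforms $\mathcal R_l$ whose elliptic sets cover $\mathcal N$. Choose a pseudodifferential operator $Q$ of order zero, smoothing near $\mathcal N$ and elliptic outside the union of these sets, such that $I-Q$ has compactly supported kernel. Then

$$\|u\|^2\asymp\sum_l\|\mathcal R_lu\|^2_{H^{n/2}}+\|Qu\|^2+\|e^{-|D|^2}u\|^2.$$

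The lower bound is the elliptic estimate, combined with $\|u\|_{H^{-1}}\le\varepsilon\|u\|+C_\varepsilon\|e^{-|D|^2}u\|$.

We obtain a frame by taking Hermite coefficients in the last two terms, and Meyer wavelet coefficients, weighted by $2^{jn/2}$, in the others. For our images, the last two functions are bounded in the Schwartz class. It remains to study

$$\mathcal Rf_{w,t}(y)=\omega(y)\int w(x,\gamma_y(x))\,\omega_1(x)\,1_{\{\gamma_y(x)<\gamma_t(x)\}}\,dx$$

near a given pair $(y_1,t_1)$.

If $\gamma_{y_1}$ and $\gamma_{t_1}$ are nowhere tangent over $\mathbb B$, the integral is smooth in $(y,t)$ by transversality.

Otherwise, for $t$ near $t_1$, the edge $\gamma_t$ is tangent to some $\gamma_{y(t)}$ with $y(t)$ near $y_1$, and so equals it over $\mathbb B$. Write $y=y(t)+\varrho e$, with $|e|=1$. Then

$$\gamma_y-\gamma_t=\varrho\,\Psi(x,\varrho,e,t),$$

where $\Psi$ is smooth and equals $e\cdot\partial_y\gamma_{y(t)}(x)$ at $\varrho=0$. By the defining property of a slice, $(\Psi,\nabla_x\Psi)\ne0$ for small $\varrho$. So the integral is smooth in $(\varrho,e,t)$ up to $\varrho=0$.

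By compactness, $\mathcal Rf_{w,t}$ is a sum of boundedly many compactly supported functions, each satisfying $|\partial^qu(y)|\le C_q|y-y_*|^{-|q|}$ for some point $y_*$. The vanishing moments of the wavelets bound the weighted coefficients of such a function by

$$C_N2^{-j/2}(1+|k-2^jy_*|)^{-N}.$$

These sequences are bounded in $\ell_p$ for every $p>0$. Every rate is therefore attainable, and Theorem 4.1 is proved. ∎

## 6 Discussion

### 6.1 Refinements

For a mobile family with $0<\nu<n/2$, which can occur only when $d\ge3$, we have not determined $\kappa$ in general. The lower bound in (1.4) is attained by the quadratic families. We do not know whether $\kappa$ can exceed $\nu$. A possible obstruction is that the optimal flags at different contact elements need not be integrable, which would involve third derivatives of the edges.

Our results concern exponents, and do not address logarithmic factors. The lower bound concerns coefficient tails. For Riesz bases it is also a lower bound on best $m$-term approximation. For redundant frames we make no claim about approximations that use other coefficients, or that exploit cancellation in the synthesis.

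### 6.2 Statistical estimation

In white noise of level $\epsilon$, the ideal keep-or-kill risk in an orthonormal basis is $\sum_k\min(|a_k|^2,\epsilon^2)$. Suppose this is $O(\epsilon^{2r/(r+1)})$. Then $O(\epsilon^{-2/(r+1)})$ coefficients exceed $\epsilon$, and the others have energy $O(\epsilon^{2r/(r+1)})$. Hence $E_m=O(m^{-r})$.

By Theorem 4.1, for a mobile or quadratic family of index $\nu>0$, no orthonormal basis has ideal risk $O(\epsilon^c)$ with $c>2/(1+\nu)$, for every $w$ and uniformly on compact sets of edges. This limit comes from the use of a fixed basis, since the edges themselves depend on only finitely many parameters.
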